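# The Non-Adaptive Complexity of Exact and Approximate Graph Reconstruction by Counting Connected Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\mathsf{CC}$-query to a hidden graph returns the number of connected components of an induced subgraph. Black, Mazumdar, Saha and Xu showed that reconstructing an $n$-node graph with at most $m$ edges takes $\Theta(\frac{m\log n}{\log m})$ adaptive queries, but $\Omega(n^2)$ non-adaptive queries already for $m=O(n)$. We determine how far this barrier drops when the output may contain errors. For $1\le k\le\lceil m/1000\rceil$, the randomized non-adaptive query complexity of reconstruction with fewer than $k$ wrong vertex pairs is
$$\Theta\left(\min\Big\{n^2,\frac{m^2}{k}\Big\}+m\log\log L+\frac{m\log n}{\log m}\right),\qquad L=4+\min\Big\{m,\frac{n^2}{m}\Big\}.$$
The case $k=1$ settles exact reconstruction for all $m\ge2$. For $m=n$, allowing $0.1\%$ error lowers the cost from $\Theta(n^2)$ to $\Theta(n\log\log n)$, which is still above the adaptive cost. For deterministic algorithms and the same range of $k$, the complexity is $\min\{n^2,m^3/k^2\}$ up to an $O(\log n\log\log n)$ factor. Our upper bounds count queries only, and decode by exhaustive search.

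## 1 Introduction

In graph reconstruction, an algorithm knows the vertex set $V$ of a hidden graph $G$ and must find its edges through an oracle. Two well-studied oracles take a set $S\subseteq V$ and report whether $G[S]$ has an edge ($\mathsf{IS}$-queries) or how many edges it has (additive queries). An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. This restriction costs only a constant factor for additive queries [CK10], but a polynomial factor for $\mathsf{IS}$-queries [AB19].

Black, Mazumdar, Saha and Xu [BMSX25] introduced $\mathsf{CC}$-queries, which return the number of connected components of $G[S]$. They proved that the adaptive complexity is $\Theta(\frac{m\log n}{\log m})$, and that non-adaptive algorithms need $\Omega(n^2)$ queries on graphs with $O(n)$ edges.

**Reconstruction with errors.** Their non-adaptive lower bound gives two vertices $n-2$ common neighbors and hides whether those two vertices are adjacent. Only one bit is hidden. The bound therefore leaves open whether a single round can match the adaptive complexity if a few pairs may be wrong. We show that in general it cannot, and we find the optimal tradeoff between queries and errors.

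### 1.1 Results

Let $\mathcal G$ be the set of graphs on $V=[n]$ with at most $m$ edges, where $2\le m\le\binom n2$. An algorithm is given $n$, $m$ and an integer $1\le k\le m$. It *$k$-reconstructs* $G\in\mathcal G$ if its output $\widehat G$ satisfies $|E(\widehat G)\triangle E(G)|<k$. Thus $k=1$ is exact reconstruction. Put
$$L=4+\min\Big\{m,\frac{n^2}{m}\Big\},\qquad \Phi(n,m,k)=\min\Big\{n^2,\frac{m^2}{k}\Big\}+m\log\log L+\frac{m\log n}{\log m}.$$
Our main result consists of two matching bounds.

**Theorem 1.1 (Non-Adaptive Algorithm).** *There is a randomized non-adaptive algorithm that makes $O(\Phi(n,m,k))$ $\mathsf{CC}$-queries in the worst case and $k$-reconstructs each $G\in\mathcal G$ with probability at least $0.9$.*

**Theorem 1.2 (Non-Adaptive Lower Bound).** *Let $k\le\lceil m/1000\rceil$. A non-adaptive algorithm that $k$-reconstructs each $G\in\mathcal G$ with probability at least $2/3$ makes $\Omega(\Phi(n,m,k))$ $\mathsf{CC}$-queries in expectation.*

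We have not optimized the constant $1000$. Two special cases are the following.

**Corollary 1.3.** *The randomized non-adaptive $\mathsf{CC}$-query complexity is*

1. *$\Theta\big(\min\{n^2,m^2\}+\frac{m\log n}{\log m}\big)$ for exact reconstruction;*
2. *$\Theta\big(\min\{n^2,m/\varepsilon\}+m\log\log n\big)$ for fewer than $\varepsilon m$ errors, when $1/m\le\varepsilon\le10^{-3}$ and $n^\delta\le m\le n^{2-\delta}$ for a fixed $\delta>0$.*

The best previous upper bound we know for exact reconstruction is $O(\min\{n^2,m^2\log n\})$, inherited from $\mathsf{IS}$-queries [AB19]. For $\mathsf{IS}$-queries the logarithm is necessary when $m\le n^{1-\Omega(1)}$ [AB19]. The first item removes it for $\mathsf{CC}$-queries whenever $m\ge\log n$.

In the range of the second item, $O(m)$ adaptive queries recover the graph exactly [BMSX25]. One round therefore loses a factor of exactly $\Theta(\log\log n)$ for fixed $\varepsilon\le 10^{-3}$. This factor has a counterpart in the algorithm of [BMSX25], which sorts the vertices into $O(\log\log m)$ degree classes and then tailors its queries to them. Informally, our proof shows that a non-adaptive algorithm must pay $\Omega(m)$ for every such class.

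Without randomness, the dependence on the error rate $\varepsilon=k/m$ changes from $m/\varepsilon$ to $m/\varepsilon^2$.

**Theorem 1.4 (Deterministic Algorithms).** *Let $k\le\lceil m/1000\rceil$. To $k$-reconstruct every $G\in\mathcal G$ deterministically and non-adaptively, $\Omega(\min\{n^2,m^3/k^2\})$ $\mathsf{CC}$-queries are necessary, and*
$$O\left(\min\Big\{n^2,\ \Big(\frac{m^3}{k^2}+\frac{m^2}{k}\log\log L\Big)\log n\Big\}\right)$$
*are sufficient.*

**Paper Overview.** Section 2 contains two general lemmas. Section 3 proves Theorem 1.1, starting with an overview. Section 4 gives the deterministic upper bound. All lower bounds are proved in Section 5, which can be read independently.

### 1.2 Other Related Works

Addanki, McGregor and Musco [AMM22] sample near-uniform edges non-adaptively with bipartite independent set queries. Three $\mathsf{CC}$-queries simulate one such query. Repeating their sampler recovers all but an $\varepsilon$ fraction of the edges with $m\cdot\mathrm{poly}(\log n,1/\varepsilon)$ queries, so a near-linear bound for fixed $\varepsilon$ is implicit in their work.

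For $k=1$, the exponent $3$ in Theorem 1.4 agrees with the known deterministic bounds for $\mathsf{IS}$-queries (see [AB19]). The new content of that theorem is the dependence on $k$. Non-adaptive $\mathsf{CC}$-queries on disjoint unions of cliques are studied in [BLMS24]. A stronger oracle, which lists the components, is studied in [HP25].

Several of our tools come from earlier work. Choi and Kim [CK10] combine random queries, Littlewood–Offord estimates and a union bound in the additive model. The use of Sperner's theorem for anti-concentration is due to Erdős [Erd45]. Lemma 3.3 uses an expander closure argument of a kind common in proof complexity, as in [AHI05].

Our hard instances enlarge the common-neighbor gadget of [BMSX25]. Michel and Scott [MS24] use a related construction for maximal independent set queries. The principle that one query size serves only a few scales also appears in non-adaptive lower bounds for estimating the number of defectives in group testing [Bsh19].

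## 2 Preliminaries

We write $\mathsf{CC}_G(S)$ for the number of components of $G[S]$. The open and closed neighborhoods of $u$ are $N_G(u)$ and $N_G[u]$, and $\operatorname{supp}(G)$ is the set of non-isolated vertices. The *distance* between $G$ and $G'$ is $|E(G)\triangle E(G')|$. A *$p$-sample* contains each vertex of $V$ independently with probability $p$. We write $\log$ for the base-2 logarithm and $x^+=\max\{x,0\}$.

### 2.1 Useful Lemmas

The first lemma says that a function with many sensitive coordinates rarely vanishes.

**Lemma 2.1 (Anti-Concentration).** *There is an absolute constant $c_0>0$ with the following property. Let $f:2^V\to\mathbb Z$, $X\subseteq V$ and $D\ge1$. Suppose each $u\in X$ has a sign $s_u\in\{\pm1\}$ and a set $W_u\subseteq V\setminus\{u\}$ of size at most $D$ such that*
$$s_u\big(f(T\cup\{u\})-f(T)\big)>0\quad\text{whenever }T\cap(W_u\cup\{u\})=\emptyset.$$
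*If $T$ is an $r$-sample with $4rD\le1$ and $4r^2D|X|\le1$, then $\Pr[f(T)=0]\le(1+r|X|)^{-c_0}$.*

*Proof.* Let $\nu=2r|X|$, which we may assume is positive. Draw a $2r$-sample $T'$, and obtain $T$ by keeping each element of $T'$ with probability $1/2$. Let
$$\Lambda=\{u\in X\cap T':W_u\cap T'=\emptyset\}.$$

Condition on $T'$ and $T\setminus\Lambda$. As a function of $T\cap\Lambda$, the function $f$ is strictly monotone in each coordinate $u$, in direction $s_u$. After flipping the decreasing coordinates, its zeros form an antichain. By Sperner's theorem, the conditional probability of a zero is at most
$$2^{-|\Lambda|}\binom{|\Lambda|}{\lfloor|\Lambda|/2\rfloor}\le(1+|\Lambda|)^{-1/2},$$
and it is at most $1/2$ if $\Lambda\ne\emptyset$.

The variable $Y=|X\cap T'|$ is binomial with mean $\nu$, and $\mathbf E[Y-|\Lambda|]\le 2rD\nu\le\min\{\nu/2,1\}$. By Cauchy–Schwarz,
$$\Pr[\Lambda\ne\emptyset]\ge\frac{(\mathbf E|\Lambda|)^2}{\mathbf E[Y^2]}\ge\frac{\nu}{4(1+\nu)}.$$
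By the inequalities of Chebyshev and Markov,
$$\Pr[|\Lambda|<\nu/4]\le\Pr[Y<\nu/2]+\Pr[Y-|\Lambda|>\nu/4]\le8/\nu.$$
Hence
$$\Pr[f(T)=0]\le\min\Big\{1-\frac{\nu}{8(1+\nu)},\ \frac8\nu+\frac2{\sqrt\nu}\Big\}.$$
Using the first bound for $\nu\le400$ and the second for $\nu>400$ gives $(1+\nu)^{-c_0}$. ∎

**Lemma 2.2 (Counting Cheap Sets).** *Give each element $e$ of a finite set a cost $c(e)\ge0$. At most $4^y\exp\big(\sum_e4^{-c(e)}\big)$ subsets have total cost at most $y$.*

*Proof.* Each such subset contributes at least $4^{-y}$ to the expansion of $\prod_e(1+4^{-c(e)})$. ∎

## 3 Non-Adaptive Algorithm

### 3.1 Technical Overview

We ask random queries and output any graph in $\mathcal G$ consistent with the answers. We must show that every graph $G'$ far from the hidden graph $G$ is contradicted by some query.

**Leaves reveal differences.** Suppose $uv$ is an edge of exactly one of $G,G'$. If $v$ is the only neighbor of $u$ in a query, counting both graphs, then toggling $u$ changes one component count and not the other. Our main queries have the form $P\cup T$. The set $P$ supplies the vertices $v$, and is sampled at one of several rates. The set $T$ is always sampled at the lowest rate and supplies the leaves $u$.

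**Fixing the sets $P$ first.** A random $P$ may create no useful leaves with constant probability, which is too often for a direct union bound. We therefore condition on the sets $P$ forming an expander. This guarantees many well-spread leaves for all relevant $G'$ at once, and the union bound then uses only the randomness of the sets $T$.

**A weight for each pair of graphs.** Differences at low-degree vertices are numerous but easy to detect. Differences among high-degree vertices are hard to detect but few. We define a weight $w(G,G')$ that captures both effects. A graph of weight $w$ survives with probability $e^{-\Omega(Kw)}$, where $K$ is a constant of our choice. On a fixed set of $O(m)$ vertices, only $e^{O(w)}$ far graphs have that weight. A second batch of queries pays for the choice of this vertex set.

### 3.2 The Queries

We may assume that $k$ is a perfect square, since replacing it by $\lfloor\sqrt k\rfloor^2\ge k/4$ only makes the task harder. Let $\eta=1/1000$ and $n_0=\min\{n,4m\}$, and let $K\ge1$ be a parameter. For $j\ge0$ define
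$$b_j=2^j\sqrt k,\qquad D_j=\frac{4m}{b_j},\qquad p_j=\frac{\eta b_j}{m},\qquad\lambda_j=\ln\Big(1+\frac{2^jk}{m}\Big),\qquad q_j=\Big\lceil\frac{Km}{\lambda_j}\Big\rceil.$$
Let $J$ be the largest index with $b_J\le n_0$, and call $0,\dots,J$ the *levels*. At every level, $D_j\ge1$ and $p_jD_j=4\eta$. Set $\mu_j=p_jq_j$. Since $\lambda_j\le2^jk/m$,
$$\mu_j\ge\frac{\eta Kb_j}{\lambda_j}\ge\frac{\eta Km}{\sqrt k}.\tag{1}$$

> **Algorithm 1.** All samples are independent.
>
> 1. *Main queries.* For each level $j$ and each $i\in[q_j]$, draw a $p_j$-sample $P_{j,i}$ and a $p_0$-sample $T_{j,i}$. Query $P_{j,i}\cup T_{j,i}$.
> 2. *Support queries.* Let $q^*=\lceil Km\log n/\log m\rceil$. For each $r\in\{\frac14,\frac14m^{-1/4}\}$, query the complements of $q^*$ $r$-samples.
> 3. Output any graph in $\mathcal G$ that agrees with all answers.

**Lemma 3.1.** *The number of main queries is $O\big(K(m^2/k+m\log\log L)\big)$.*

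*Proof.* Levels with $2^jk\le m$ have $\lambda_j\ge2^jk/(2m)$, so they contribute at most $4m/k$ to $\sum_j1/\lambda_j$. The $i$-th remaining level has $\lambda_j=\Omega(i)$. There are $O(\log L)$ remaining levels, because $2^Jk/m\le n_0/\sqrt m\le4\sqrt L$. They contribute $O(\log\log L)$. Rounding adds $J+1=O(\log m)$ queries. ∎

### 3.3 The Key Lemmas

Fix $G,G'\in\mathcal G$. Let $H$ be their union, let $F$ be the graph with edge set $E(G)\triangle E(G')$, and let $t$ be their distance.

A vertex $u$ is *$j$-light* if $\deg_H(u)\le D_j$. Let $d_j(v)$ be the number of $j$-light vertices in $N_F(v)$. Define
$$w_j=\sum_{v}\min\{d_j(v),b_j\},\qquad w=w(G,G')=\sum_{j=0}^Jw_j.$$

Let $\beta(u)$ be the number of levels at which $u$ is light. Thus $u$ is light at level $j$ exactly when $j<\beta(u)$. For any set $V_1$ of at most $n_0$ vertices,
$$|\{u\in V_1:\beta(u)\le j\}|\le b_j\qquad\text{for all }j\ge0.\tag{2}$$
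For $j\le J$ this holds because the degrees in $H$ sum to at most $4m$. For $j>J$ it holds because $b_j>n_0$.

**Lemma 3.2.** *If $t\ge k$, then $t\le4w$.*

*Proof.* Apply (2) with $V_1=\operatorname{supp}(H)$. At most $b_0^2/2=k/2$ edges of $F$ have no $0$-light endpoint, so $\sum_vd_0(v)\ge t/2$. For each $v$ and each level $j$, at most $\min\{d_j(v),b_{j+1}\}\le2\min\{d_j(v),b_j\}$ vertices $u\in N_F(v)$ have $\beta(u)=j+1$. Summing over $j$ and $v$ gives $\sum_vd_0(v)\le2w$. ∎

#### Graphs of large weight are eliminated

For $Y\subseteq V$, let $\Gamma_j(Y)=\{i:P_{j,i}\cap Y\ne\emptyset\}$. Let $V^*\supseteq\operatorname{supp}(G)$. We say that the sets $P_{j,i}$ are *good for $(G,V^*)$* if the following hold at every level $j$.

- **(a)** Every $Y\subseteq V^*$ with $|Y|\le2D_j$ satisfies $0.9\mu_j|Y|\le|\Gamma_j(Y)|\le1.1\mu_j|Y|$.
- **(b)** All distinct $u,v\in V^*$ with $\deg_G(u)\le D_j$ satisfy $|\Gamma_j(\{v\})\cap\Gamma_j(N_G[u]\setminus\{v\})|\le0.1\mu_j$.

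These conditions do not involve $G'$.

Let $X_{j,i}$ be the set of $j$-light vertices $u$ such that $N_H[u]\cap P_{j,i}=\{v\}$ for some $v\in N_F(u)$. These are the useful leaves. Note that $X_{j,i}$ is disjoint from $P_{j,i}$.

**Lemma 3.3 (Leaves Are Well Spread).** *Suppose the sets $P_{j,i}$ are good for $(G,V^*)$ and $\operatorname{supp}(G')\subseteq V^*$. Then at every level $j$,*
$$\sum_{i=1}^{q_j}\min\{|X_{j,i}|,b_j\}\ge\frac{\mu_jw_j}{10}.$$

*Proof.* We drop the subscript $j$, except in $w_j$. Let $I=\{i:|X_i|>b\}$. The left side equals $b|I|+\sum_{i\notin I}|X_i|$. If $|I|\ge\mu D/10$, then $b|I|\ge4m\mu/10$, which suffices because $w_j\le2t\le4m$.

Assume $|I|<\mu D/10$. Choose a largest set $B\subseteq V^*$ satisfying
$$|B|\le2D\qquad\text{and}\qquad|\Gamma(B)\setminus I|\le0.8\mu|B|.$$
The empty set qualifies, so $B$ exists. Property (a) gives $|I|\ge0.1\mu|B|$, and in particular $|B|<D$.

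Fix a light vertex $u$ for which $Y=N_F(u)\setminus B$ is nonempty. We have $|Y|\le D$, so $|B\cup Y|\le2D$. By the choice of $B$, the set $B\cup Y$ violates the second condition. Therefore
$$|\Gamma(Y)\setminus(I\cup\Gamma(B))|\ge0.8\mu|Y|.$$
From this set of indices we discard two kinds.

- Indices $i$ with $|P_i\cap Y|\ge2$. By (a), there are at most $\sum_{v\in Y}|\Gamma(\{v\})|-|\Gamma(Y)|\le0.2\mu|Y|$ of them.
- Indices in $\Gamma(\{v\})\cap\Gamma(N_G[u]\setminus\{v\})$ for some $v\in Y$. By (b), there are at most $0.1\mu|Y|$ of them.

At least $0.5\mu|Y|$ indices remain. Since $N_H[u]\subseteq N_G[u]\cup Y\cup B$, each remaining index $i$ has $u\in X_i$.

Summing over $u$ gives $\sum_{i\notin I}|X_i|\ge0.5\mu\sum_{v\notin B}d(v)$. Hence
$$b|I|+\sum_{i\notin I}|X_i|\ge0.1\mu\Big(b|B|+\sum_{v\notin B}d(v)\Big)\ge0.1\mu w_j.\qquad∎$$

**Lemma 3.4.** *Fix sets $P_{j,i}$ that are good for $(G,V^*)$, and let $\operatorname{supp}(G')\subseteq V^*$. Over the choice of the sets $T_{j,i}$, the graphs $G$ and $G'$ agree on all main queries with probability at most $e^{-c_1Kw}$, where $c_1>0$ is an absolute constant.*

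*Proof.* Fix $j$ and $i$, and let $f(T)=\mathsf{CC}_G(P_{j,i}\cup T)-\mathsf{CC}_{G'}(P_{j,i}\cup T)$. Choose $X\subseteq X_{j,i}$ of size $x_{j,i}=\min\{|X_{j,i}|,b_j\}$, and put $W_u=N_H(u)$ for $u\in X$.

If $T$ misses $N_H[u]$, then $u$ has exactly one $H$-neighbor $v$ in $P_{j,i}\cup T$, and $uv\in E(F)$. Adding $u$ creates a component in the graph that lacks $uv$, and leaves the count unchanged in the other graph. So $f$ changes by $\pm1$, with a sign independent of $T$.

We have $4p_0D_j\le16\eta\le1$ and $4p_0^2D_jb_j=16\eta^2k/m\le1$. Lemma 2.1 therefore bounds the probability of agreement on this query by $(1+p_0x_{j,i})^{-c_0}$. Since $\ln(1+\theta y)\ge\theta\ln(1+y)$ for $\theta\in[0,1]$ and $y\ge 0$,
$$\ln(1+p_0x_{j,i})=\ln\Big(1+\frac{\eta x_{j,i}}{b_j}\cdot\frac{2^jk}{m}\Big)\ge\frac{\eta\lambda_jx_{j,i}}{b_j}.$$
By Lemma 3.3 and (1), the sum of the right side over $i$ is at least $\eta^2Kw_j/10$. The sets $T_{j,i}$ are independent, so the lemma holds with $c_1=c_0\eta^2/10$. ∎

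#### Few graphs have small weight

**Lemma 3.5 (Counting by Weight).** *Fix $G\in\mathcal G$, a set $V_1\supseteq\operatorname{supp}(G)$ with $|V_1|\le n_0$, and an integer $x\ge1$. At most $e^{Cx}$ graphs $G'\in\mathcal G$ have $\operatorname{supp}(G')\subseteq V_1$, distance at least $k$ from $G$, and $w(G,G')\le x$. Here $C$ is an absolute constant.*

*Proof.* By Lemma 3.2, any such $G'$ has $k\le t\le4x$. We specify $F$ in three steps, each with $e^{O(x)}$ choices. We will use the following consequence of (2), valid for every integer $a\ge0$:
$$\sum_{u\in V_1}4^{-(\beta(u)-a)^+}\le b_a+\sum_{i\ge1}4^{-i}b_{a+i}=2b_a.\tag{3}$$

*Step 1: the set $U=\operatorname{supp}(F)$.* The function $\beta$ depends on $G'$, so in this step we use a substitute that depends only on $G$. Let $\gamma(u)$ be the number of levels $j$ with $\deg_G(u)\le D_j/2$. The degrees in $G$ sum to at most $2m$, so (2) and (3) also hold for $\gamma$.

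Let $U_j=\{u\in U:\gamma(u)>j\}$. A vertex of $U_j$ is either $j$-light or has $F$-degree greater than $D_j/2$. There are at most $\sum_vd_j(v)$ vertices of the first kind, and at most $4t/D_j=tb_j/m$ of the second. Thus $\min\{|U_j|,b_j\}\le w_j+tb_j/m$. Since $\sum_{j\le J}b_j\le8m$,
$$\sum_{j=0}^J\min\{|U_j|,b_j\}\le x+8t\le33x.\tag{4}$$

Let $a$ be the least index with $|U_a|\le b_a$. It is at most $J+1$, because $U_{J+1}=\emptyset$. If $a\ge1$, then (4) gives $b_a=2b_{a-1}\le66x$. If $a=0$, then $b_a=\sqrt k\le4x$. In particular there are $O(x)$ choices for $a$.

The sets $U_j$ shrink and the numbers $b_j$ grow with $j$, so (4) also gives
$$\sum_{u\in U}(\gamma(u)-a)^+=\sum_{j\ge a}|U_j|\le33x.$$
By Lemma 2.2 and (3) for $\gamma$, there are at most $4^{33x}e^{2b_a}=e^{O(x)}$ choices of $U$ for each $a$.

*Step 2: two labels for each vertex of $U$.* Let $\alpha(v)$ be the number of levels with $d_j(v)>b_j$. These levels form an initial segment, because $d_j(v)$ is non-increasing in $j$. Therefore
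$$w=\sum_v\sum_{j<\alpha(v)}b_j+\sum_v\sum_{u\in N_F(v)}(\beta(u)-\alpha(v))^+.\tag{5}$$
For each $v\in U$, record $\alpha(v)$ and $\deg_H(v)-\deg_G(v)$. Both quantities vanish outside $U$. The record is a list of $2|U|\le16x$ nonnegative integers. By (5), their sum is at most $x+2t\le9x$. So there are at most $2^{25x}$ such lists. The list determines $\alpha$ and $\beta$ on all of $V_1$.

*Step 3: the edges.* Give each pair $\{u,v\}\subseteq V_1$ the cost
$$c(u,v)=(\beta(u)-\alpha(v))^++(\beta(v)-\alpha(u))^+.$$
By (5), the edges of $F$ have total cost at most $x$. We bound $\sum4^{-c(u,v)}$ using (3).

- Pairs with an endpoint $v$ satisfying $\alpha(v)\ge1$ contribute at most $\sum_{v:\alpha(v)\ge1}2b_{\alpha(v)}$. By (5), this is at most $4x$.
- Pairs with $\alpha(u)=\alpha(v)=0$ contribute at most $(2b_0)^2=4k\le16x$.

Lemma 2.2 now leaves at most $4^xe^{20x}$ choices for $F$, and $F$ determines $G'$. ∎

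### 3.4 Details of the Non-Adaptive Algorithm

It remains to control graphs that use vertices outside $\operatorname{supp}(G)$, and to show that the sets $P_{j,i}$ are good.

**Lemma 3.6.** *Let $G,G'\in\mathcal G$ and $z=|\operatorname{supp}(G')\setminus\operatorname{supp}(G)|\ge1$. If $K$ is at least a sufficiently large constant, then $G$ and $G'$ agree on all support queries with probability at most $n^{-2z}e^{-c_2q^*}$, where $c_2>0$ is an absolute constant.*

*Proof.* Let $f(T)=\mathsf{CC}_G(V\setminus T)-\mathsf{CC}_{G'}(V\setminus T)$. For $u\in\operatorname{supp}(G')\setminus\operatorname{supp}(G)$, let $W_u$ consist of one $G'$-neighbor of $u$. While that neighbor is present, deleting $u$ lowers $\mathsf{CC}_G$ by one and does not lower $\mathsf{CC}_{G'}$. So Lemma 2.1 applies with $D=1$.

With $r=1/4$ and $|X|=1$, it shows that the first batch agrees with probability at most $e^{-2c_2q^*}$ for some $c_2>0$. If $z<\sqrt m$, then $q^*=\Omega(Kz\log n)$, and the lemma follows.

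If $z\ge\sqrt m$, take $r=m^{-1/4}/4$ and $|X|=\lceil\sqrt m\rceil$. The second batch is independent of the first, and agrees with probability at most
$$(1+m^{1/4}/4)^{-c_0q^*}\le n^{-\Omega(Km)}.$$
This is at most $n^{-2z}$, since $z\le2m$. ∎

We next record two tail bounds. Let $1\le|Y|\le2D_j$. Then $|\Gamma_j(Y)|$ is binomial with mean $q_j(1-(1-p_j)^{|Y|})$, which lies between $0.99\mu_j|Y|$ and $\mu_j|Y|$. Let $v\notin W$ and $|W|\le2D_j$. Then $|\Gamma_j(\{v\})\cap\Gamma_j(W)|$ is binomial with mean at most $8\eta\mu_j$. Chernoff bounds give an absolute constant $c_3>0$ such that
$$\Pr[Y\text{ violates (a)}]\le2e^{-c_3\mu_j|Y|},\qquad\Pr\big[|\Gamma_j(\{v\})\cap\Gamma_j(W)|>0.1\mu_j\big]\le e^{-c_3\mu_j}.\tag{6}$$
The second bound covers (b), because there $|N_G[u]|\le D_j+1\le2D_j$.

*Proof of Theorem 1.1.* If $m^2/k\ge n^2$, query all pairs of vertices. Otherwise run Algorithm 1 with a sufficiently large constant $K$. By Lemma 3.1 it makes $O(\Phi(n,m,k))$ queries.

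Fix $G$. Let $V^*=V$ if $\log n\le\log^2m$, and let $V^*=\operatorname{supp}(G)$ otherwise. In both cases $|V^*|\le2^{O(\sqrt m)}$, while $\mu_j\ge\eta K\sqrt m$ by (1). By (6), the sets $P_{j,i}$ fail to be good for $(G,V^*)$ with probability at most
$$\sum_{j=0}^J\Big(\sum_{y\ge1}2|V^*|^ye^{-c_3\mu_jy}+|V^*|^2e^{-c_3\mu_j}\Big)\le0.01.$$
Fix a good choice of these sets.

The algorithm can fail only if some $G'\in\mathcal G$ at distance at least $k$ agrees with $G$ on every query. Group these graphs by $Z=\operatorname{supp}(G')\setminus\operatorname{supp}(G)$. We have $|\operatorname{supp}(G)\cup Z|\le n_0$ and $\sum_{Z\subseteq V}n^{-2|Z|}=(1+n^{-2})^n\le2$.

- *Graphs with $Z\subseteq V^*$.* Their weights are positive integers by Lemma 3.2. The main and support queries are independent. By Lemmas 3.4–3.6, the expected number that agree with $G$ is at most
$$\sum_Zn^{-2|Z|}\sum_{x\ge1}e^{Cx-c_1Kx}\le0.02.$$
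- *Graphs with $Z\not\subseteq V^*$.* These exist only if $\log n>\log^2m$, and then $q^*\ge Km\log m$. There are at most $(4m)^{2m}$ graphs for each $Z$. By Lemma 3.6, the expected number that agree with $G$ is at most
$$\sum_Zn^{-2|Z|}(4m)^{2m}e^{-c_2Km\log m}\le0.02.$$

The total failure probability is at most $0.05$. ∎

## 4 Deterministic Algorithm

More repetitions of the main queries separate all far pairs of graphs at once.

*Proof of the upper bound in Theorem 1.4.* Querying all pairs gives $O(n^2)$. For the other bound, use only the main queries, with $K=C'(m/k)\log n$ for a large constant $C'$. Lemma 3.1 gives the stated number of queries.

By (1), $\mu_j\ge\eta KD_0/4\ge(\eta C'/4)D_j\log n$. We can therefore sum (6) over all levels, all $Y\subseteq V$ with $1\le |Y|\le2D_j$, and all pairs $(v,W)$ with $v\notin W$ and $|W|\le2D_j$. There are at most $n(n+1)^{2D_j}$ such pairs. It follows that some choice of the sets $P_{j,i}$ is good for $(G,V)$ for every $G\in\mathcal G$. Fix that choice.

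By Lemmas 3.2 and 3.4, two graphs at distance at least $k$ agree on all queries with probability at most $e^{-c_1Kk/4}\le n^{-5m}$. Since $|\mathcal G|^2\le n^{4m}$, some choice of the sets $T_{j,i}$ separates every such pair. With these queries, any consistent graph in $\mathcal G$ is a valid output. ∎

## 5 Lower Bounds

In this section $k\le\lceil m/1000\rceil$, so a successful output has fewer than $m/1000$ errors. No output is valid for both the empty graph and a graph with $m$ edges, so $\Omega(1)$ queries are always needed. We may therefore assume that $n$ is large. In Sections 5.1, 5.2 and 5.4 we may also assume that $m$ is large.

Suppose a randomized algorithm has success probability $2/3$. If it gives up whenever its list of queries exceeds six times the expected length, it still succeeds with probability $1/2$. So in Sections 5.1–5.3 we fix a non-adaptive algorithm that always makes at most $Q$ queries and succeeds with probability at least $1/2$. Theorem 1.2 follows from Lemmas 5.1–5.3, which give the three terms of $\Phi$.

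We repeatedly use one observation: *if $S$ contains a common neighbor of $u$ and $v$, then adding the edge $uv$ does not change $\mathsf{CC}(S)$.*

### 5.1 The Doubly Logarithmic Lower Bound

We construct $\Theta(\log L)$ input distributions, each hiding $\Omega(m)$ bits. Under the $i$-th distribution a query reveals $O(i)$ bits on average, and it reveals much less unless its size lies in a narrow range depending on $i$. Adding the requirements gives a harmonic sum.

**Lemma 5.1.** $Q=\Omega(m\log\log L)$.

*Proof.* For bounded $L$ this follows from Lemma 5.2 below, so assume $L$ is large. Let $M=4^g$ be the power of four in $(m/12,m/3]$. Put $a_i=2^{g-i}$ and $b_i=2^{g+i}$; this notation is local to the proof. Let $\ell\le g$ be the largest index with $b_\ell\le n/4$. Then $\ell=\frac12\log L-O(1)$.

Fix $1\le i\le\ell$. Choose uniformly random disjoint lists $A,W,B$ of distinct vertices, of lengths $a_i,a_i,b_i$. Join every vertex of $W$ to every vertex of $A\cup B$. Between $A$ and $B$, place the bipartite graph given by a uniformly random matrix $R\in\{0,1\}^{a_i\times b_i}$. There are at most $a_i^2+2M\le m$ edges.

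*The answers must carry $\Omega(m)$ bits.* Let $\Pi$ consist of $A,W,B$ and the algorithm's coins. The matrix $R$ consists of $M$ uniform bits independent of $\Pi$. On success, $R$ lies within Hamming distance $m/1000\le0.012M$ of a matrix determined by $\Pi$ and the answers. Such a ball has at most $2^{0.1M}$ elements. Writing $\mathbf H$ for entropy and conditioning on whether the algorithm succeeds, we get
$$\mathbf H(R\mid\text{answers},\Pi)\le1+\tfrac12(0.1M)+\tfrac12M.$$
Consequently
$$\mathbf H(\text{answers}\mid\Pi)\ge0.45M-1\ge m/30.\tag{7}$$

*One answer carries few bits.* Fix the coins and a query $S$ of size $\theta n$. If $S$ meets $W$ or misses $A$, its answer does not depend on $R$. Otherwise, given $\Pi$, the answer takes at most $|S\cap(A\cup B)|$ values.

The probability that $S$ misses $W$ is at most $e^{-\theta a_i}$. Given such a $W$, each entry of $A$ lies in $S$ with probability at most $2\theta$. Given also that this entry lies in $S$, the expectation of $|S\cap(A\cup B)|$ is at most $1+2\theta(a_i+b_i)\le1+4\theta b_i$. Sum over the entries of $A$ and apply Jensen's inequality. The entropy of the answer conditioned on $A,W,B$ is at most
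$$e^{-\theta a_i}\cdot2\theta a_i\cdot\log(1+4\theta b_i).$$
With $y=\theta a_i$ we have $\log(1+4\theta b_i)=\log(1+4^{i+1}y)\le4i(1+y)$. So this entropy is at most $8i\,\varphi(\theta a_i)$, where $\varphi(y)=y(1+y)e^{-y}$.

*Adding the scales.* Subadditivity of entropy and (7) give
$$\mathbf E\sum_{S}\varphi\Big(\frac{|S|a_i}{n}\Big)\ge\frac{m}{240\,i}\qquad(1\le i\le\ell),$$
where $S$ ranges over the queries and the expectation is over the coins. The algorithm is non-adaptive, so the distribution of its queries is the same for every $i$.

Since $\varphi(y)=O(\min\{y,1/y\})$, we have $\sum_{i\in\mathbb Z}\varphi(2^{-i}y)=O(1)$ uniformly in $y\ge0$. Summing over $i$ yields
$$Q=\Omega\Big(m\sum_{i=1}^{\ell}\frac1i\Big)=\Omega(m\log\log L).\qquad∎$$

### 5.2 The Error Tradeoff

Set
$$h=4\lceil\sqrt k\,\rceil,\qquad d=\Big\lfloor\min\Big\{\frac n4,\frac m{4h}\Big\}\Big\rfloor.$$
For large $m$ and $n$ we have $h\le n/4$, $6k\le\binom h2\le m/4$, and $d=\Theta(\min\{n,m/\sqrt k\})$.

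Choose uniformly random disjoint lists $A$ and $W$ of $h$ and $d$ distinct vertices. Call the vertices of $A$ *hubs*. Let $G_0$ be the complete bipartite graph between $A$ and $W$, which has at most $m/4$ edges.

A query *exposes* a pair of hubs if it contains both and misses $W$. For a fixed query of size $\theta n$ and two fixed positions in the list $A$, the probability of exposure is at most
$$e^{-\theta d}\Big(\frac{\theta n}{n-d}\Big)^2\le2\theta^2e^{-\theta d}\le\frac2{d^2}.\tag{8}$$

**Lemma 5.2.** $Q=\Omega(\min\{n^2,m^2/k\})$.

*Proof.* Let the input be $G_0$ together with a uniformly random graph on $A$. Suppose $Q\le d^2/100$. By (8), each pair of hubs is exposed by some query with probability at most $1/50$. By Markov's inequality, with probability at least $0.9$ at most a fifth of the pairs are exposed. At least $4k$ pairs are then unexposed.

Condition on the coins and on such $A$ and $W$. Every query containing an unexposed pair also contains a common neighbor of that pair in $G_0$. So the answers do not depend on the unexposed pairs, and the number of errors dominates a $\mathrm{Bin}(4k,1/2)$ variable. By Chebyshev's inequality, this variable is below $k$ with probability at most $k/(k+1)^2\le1/4$.

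The success probability is at most $0.35$, a contradiction. ∎

### 5.3 The Counting Bound

The last term comes from the counting argument of [BMSX25], adjusted for errors.

**Lemma 5.3.** $Q=\Omega(m\log n/\log m)$.

*Proof.* For $m\ge\sqrt n$ the claim is $Q=\Omega(m)$, which follows from Lemma 5.2. Otherwise, at least $(\binom n2/m)^m\ge n^m$ graphs have exactly $m$ edges. Fix coins for which the algorithm succeeds on at least half of them. Each query has at most $m+1$ possible answers. Each output is valid for at most $n^{2(k-1)}\le n^{m/500}$ graphs. Hence $(m+1)^Qn^{m/500}\ge n^m/2$. ∎

### 5.4 Deterministic Lower Bound

When the queries are known in advance, we can spend spare edges to disable the few queries that expose a pair.

*Proof of the lower bound in Theorem 1.4.* Fix a family of $Q$ queries, and draw $A,W,G_0$ as in Section 5.2. Let $\sigma$ be the sum of $|S\cap A|$ over all queries $S$ that expose some pair. For these queries $|S\cap A|\le2\binom{|S\cap A|}{2}$, so (8) gives $\mathbf E\sigma\le2Qh^2/d^2$.

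Call a pair of hubs *pinned* if it lies in a query $S\subseteq A$. A query of size $s\ge2$ pins at most $\binom s2(h/n)^s\le(h/n)^2$ pairs in expectation, since $h\le n/4$.

Suppose $Q\le\frac1{100}\min\{n^2,md^2/h^2\}$. By Markov's inequality, we can fix $A$ and $W$ so that $\sigma\le m/2$ and at most half of the pairs of hubs are pinned. Define two graphs.

- $G_1$ is obtained from $G_0$ as follows. For each query $S\not\subseteq A$ that exposes a pair, pick a vertex of $S\setminus A$ and join it to all of $S\cap A$.
- $G_2$ is obtained from $G_1$ by adding all unpinned pairs of hubs as edges.

Both graphs have at most $m/4+m/2+m/4=m$ edges. Every query containing an unpinned pair contains a common neighbor of that pair in $G_1$. So $G_1$ and $G_2$ give the same answers. Their distance is at least $\frac12\binom h2\ge3k$, so no output is valid for both.

A correct algorithm therefore has
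$$Q=\Omega\big(\min\{n^2,md^2/h^2\}\big)=\Omega\big(\min\{n^2,m^3/k^2\}\big).\qquad∎$$

## 6 Conclusion and Open Questions

We have determined the randomized non-adaptive $\mathsf{CC}$-query complexity of graph reconstruction up to a constant factor, for every $m\ge2$ and every error budget $k\le\lceil m/1000\rceil$. Our decoder searches over all candidate graphs.

**Question 6.1 (Efficient decoding).** *Can a polynomial-time non-adaptive algorithm achieve $O(\Phi(n,m,k))$ queries?*

Our deterministic bounds differ by a factor $O(\log n)$ when $k\le m/\log\log L$, and by $O(\log n\log\log n)$ in general.

**Question 6.2 (Deterministic complexity).** *What are the correct logarithmic factors in Theorem 1.4?*
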